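\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dem}{d_{\mathrm{EM}}}

\title{A Short Proof of the Sensitivity Lower Bound for\\
Monotone Submodular Function Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of McMeel and Yoshida on sequential algorithms that
maximize a monotone submodular function under a cardinality constraint $k$ using
only the ranks of the marginal gains. It says that a constant approximation
factor forces sensitivity $\Omega(k)$, however small the curvature. We give a
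one-page proof in which the hard function counts edges in a complete graph with
one star removed. For approximation factor $\alpha$ the proof gives sensitivity
at least $\alpha^2k$, and this is optimal, including the leading constant, as
$\alpha\to0$.
\end{abstract}

\section{Introduction}

Many selection tasks, such as placing sensors or recommending items, ask for $k$
elements that maximize a monotone submodular function. The standard algorithms
build the solution one element at a time. The greedy algorithm~\cite{NWF78} adds
the element of largest marginal gain, and the randomized greedy
algorithm~\cite{BFNS14} adds a random one of the best $k$. Both have
approximation factor $1-1/\mathrm{e}$.

When changing a solution is expensive, one also wants the output to move little
if a single element becomes unavailable. The largest such movement is the
\emph{sensitivity} of the algorithm, and it never exceeds $2k$. The main theorem
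of McMeel and Yoshida~\cite[Theorem~4.2]{MY20} concerns \emph{independent
sequential} algorithms, in which the chance of selecting an element depends only
on the step and on the rank of its marginal gain. It states that every such
algorithm with a constant approximation factor has sensitivity $\Omega(k)$, even
on functions of arbitrarily small positive curvature. In this work, we give a
simpler proof of that theorem.

\subsection{Our Contributions}

We prove that every independent sequential $\alpha$-approximation algorithm has
sensitivity at least $\alpha^2k+\alpha$ on functions of curvature at most $c$,
for every $k$ and every $c\in(0,1]$ (Theorem~\ref{thm:main}). The proof uses no
outside result.

We keep two ideas from~\cite{MY20}. One is to test the algorithm on a modular
function with $k$ heavy elements. The other is to use a single element as a
switch, whose selection diverts the algorithm into a fresh block of elements.
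The rest is replaced as follows.
\begin{itemize}
\itemsep=0pt
\item The hard function of~\cite{MY20} has five tiers of weights, balanced
against each other through the curvature and a second small parameter. Ours is
read off from one unweighted graph, and the curvature plays no part in the order
of its marginals. This also avoids a gap in the earlier construction, where the
switch can lose its rank before it is selected (Section~\ref{sec:warmup}).
\item The argument of~\cite{MY20} fixes a cutoff step, finds an element likely
to be selected before it, and passes from selection probabilities to earth
mover's distance through a separate lemma. We need no cutoff and no selection
probabilities. We add up the effects of all $k$ possible switches, and bound the
total by $1+2+\dots+X$, where $X$ is the number of heavy elements selected.
\end{itemize}

The shorter argument also gives more. Its dependence on $\alpha$ is
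asymptotically optimal as $\alpha\to0$ (Theorem~\ref{thm:tight}). With one more
averaging step, it covers rank distributions that vary with the size of the
ground set, which~\cite{MY20} excludes (Theorem~\ref{thm:general}). Neither
addition is needed for the main theorem.

\subsection{Related Work}

Varma and Yoshida~\cite{VY21} introduced average sensitivity for graph
algorithms, and Yoshida and Zhou~\cite{YZ21} studied the worst-case notion for
maximum matching. The closest work to ours is~\cite{MY20}, and we know of no
other proof of its main theorem. That paper also treats proportional rules,
distributed algorithms and average sensitivity, which we do not revisit. Yoshida
and Zhang~\cite{YZ26} used locally testable codes to prove sensitivity lower
bounds for arbitrary algorithms for maximum $k$-coverage. Their result concerns
approximation factors close to $1$ and the deletion of a point to be covered.
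D\"utting \emph{et al.}~\cite{DFL24} studied submodular maximization with few
changes per insertion, where the solution may depend on the arrival order.

Our construction uses a known device: any set function becomes submodular after
adding a sufficiently concave function of the cardinality. Iyer and
Bilmes~\cite[Lemmas~3.1 and~3.2]{IB12} used it to reprove the result of
Narasimhan and Bilmes~\cite{NB05} that every set function is a difference of
submodular functions. It is useful here because such a term does not change the
ranks of the marginals.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:warmup} motivates the
construction and is not used in any proof. Section~\ref{sec:main} contains the
main theorem and its complete proof, and Section~\ref{sec:conclusion} concludes.
The two additional results are proved in Appendices~\ref{app:tight}
and~\ref{app:general}.

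\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, $S+e=S\cup\{e\}$ and $S-e=S\setminus\{e\}$, and we
use $\bigtriangleup$ for symmetric difference. All set functions
$f\colon 2^E\to\mathbb{R}$ satisfy $f(\emptyset)=0$. The restriction of $f$ to
subsets of $E-e$ is $f^{\setminus e}$.

\subsection{Submodular Functions}

The \emph{marginal} of $e\notin S$ is $f(e\mid S)=f(S+e)-f(S)$. The function $f$
is \emph{monotone} if all marginals are nonnegative, \emph{submodular} if
$f(e\mid S)$ never increases as $S$ grows, and \emph{modular} if $f(e\mid S)$
does not depend on $S$.

\begin{definition}[\cite{CC84}]
The \emph{curvature} of a monotone submodular function $f$ is the least
$c\in[0,1]$ such that $f(e\mid S)\ge(1-c)f(\{e\})$ for all $S\subseteq E$ and
$e\notin S$.
\end{definition}

Fix the cardinality constraint $k$, and let $\A(f)$ be the output of an
algorithm $\A$ on $f$. We call $\A$ an \emph{$\alpha$-approximation algorithm},
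where $\alpha\in(0,1]$, if $\E[f(\A(f))]\ge\alpha\max_{|S|\le k}f(S)$ for every
monotone submodular input $f$.

\subsection{Sensitivity}

\begin{definition}[\cite{MY20}]
The \emph{earth mover's distance} $\dem$ between two random sets is the minimum
of $\E|S\bigtriangleup S'|$ over all couplings $(S,S')$ of their distributions.
The \emph{sensitivity} of $\A$ on $f$ is
$\max_{e\in E}\dem\bigl(\A(f),\A(f^{\setminus e})\bigr)$.
\end{definition}

\section{Building a Switch: A Warm-up}\label{sec:warmup}

We want an element $j$ whose selection moves a block $B$ from the back of the
ranking to the front. The natural attempt is to let $j$ lower the marginals of
the elements ahead of $B$. This works for the greedy algorithm, where $j$ can be
given a huge weight and is selected first. A general algorithm, however, may
ignore the top element until its last step, so $j$ must be able to wait further
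down the ranking. The difficulty is that interactions are symmetric:
\[
f(\{i\})-f(i\mid\{j\})=f(\{j\})-f(j\mid\{i\}).
\]
If selecting $j$ pushes a higher-ranked element $i$ behind $B$, then selecting
$i$ lowers $j$ by the same amount.

This affects the function in~\cite[Section~4.2.4]{MY20}. In the notation used
there, once any $e_i$ with $i<j$ is selected, the marginal of $e_j$ is at most
$1-c$. It then ranks behind the entire block with marginal $1-c+\varepsilon/2$.
So the assertion that the order is unchanged until $e_j$ is selected does not
hold as printed for $j>1$.

We instead let $j$ \emph{raise} the marginals of $B$ by one. No element of $B$
is selected before $j$, so the symmetry does no harm. To restore submodularity
we subtract $\binom{|S|}{2}$, which lowers all marginals at $S$ equally. The two
terms together charge one unit for each selected pair, except the pairs joining
$j$ to $B$.

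\section{Hardness with Bounded Curvature}\label{sec:main}

\subsection{Algorithm Formalization}

\begin{definition}[{\cite[Section~4.2.1]{MY20}}]\label{def:alg}
For a cardinality constraint $k$, an \emph{independent sequential algorithm} is
given by finitely supported distributions $D_{k,1},\dots,D_{k,k}$ on the positive
integers, which do not depend on the input or its size. It starts from
$S=\emptyset$. At step $t=1,\dots,k$, it draws a \emph{rank} $r_t$ from
$D_{k,t}$, sorts $E\setminus S$ by decreasing marginal, and adds the element in
position $r_t$ to $S$. It then returns $S$.
\end{definition}

Let $R$ be the largest rank that can be drawn, called $I_{\max}$ in~\cite{MY20}.
It may grow arbitrarily fast with $k$. Ground sets are always taken large enough
for the algorithm to run. Ties may be broken in any way, since our lower-bound
instances have none.

\begin{example}
The greedy algorithm always has $r_t=1$. The randomized greedy algorithm draws
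$r_t$ uniformly from $[k]$.
\end{example}

The following is the theorem of McMeel and Yoshida, with an explicit constant.

\begin{theorem}\label{thm:main}
Let $\A$ be an independent sequential $\alpha$-approximation algorithm. For every
$c\in(0,1]$ and every $n\ge2(R+k)$, there is a monotone submodular function on
$[n]$ of curvature at most $c$ on which $\A$ has sensitivity at least
$\alpha^2k+\alpha$.
\end{theorem}

\subsection{The Hard Functions}\label{subsec:functions}

Split $[n]$ into a front block $F=[R+k]$ and a back block $B=[n]\setminus F$. For
$j\in[k]$, let $G_j$ be the complete graph on $[n]$ with the edges between $j$
and $B$ removed, and define
\begin{equation}\label{eq:f}
f_j(S)=\sum_{e\in S}\Bigl(\frac nc+\frac1e\Bigr)
-\#\{\text{edges of $G_j$ with both ends in $S$}\}.
\end{equation}
If $d_S(e)$ is the number of neighbors of $e$ in $S$, then
\[
f_j(e\mid S)=\frac nc+\frac1e-d_S(e).
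\]
The quantity $d_S(e)$ is nondecreasing in $S$, and $d_S(e)\le n\le c\,f_j(\{e\})$.
Hence $f_j$ is monotone and submodular, with curvature at most $c$. Since
$0<1/e\le1$, the unselected elements are ranked by increasing $d_S(e)$, and then
by increasing label $e$. Two cases matter.
\begin{itemize}
\item[(a)] If $S$ avoids $B+j$, then $d_S(e)=|S|$ for all $e\notin S$. So
\emph{the ranking is by increasing label}.
\item[(b)] If $j\in S$, then $d_S(e)=|S|-1$ for $e\in B\setminus S$, and
$d_S(e)=|S|$ for all other $e\notin S$. So \emph{$B\setminus S$ ranks first}.
\end{itemize}

\subsection{Sensitivity Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the ranks $r_1,\dots,r_k$, and let $a_t$ be the $r_t$-th smallest element of
$[n]\setminus\{a_1,\dots,a_{t-1}\}$. Let $X$ be the number of $a_t$ that lie in
$[k]$. For $\varepsilon>0$, the modular function with weights
$1[e\le k]+\varepsilon/e$ ranks the elements by increasing label, so on this
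function $\A$ selects $a_1,\dots,a_k$. The approximation guarantee gives
$\E[X]+\varepsilon k\ge\alpha k$. As $X$ does not depend on $\varepsilon$,
\begin{equation}\label{eq:X}
\E[X]\ge\alpha k.
\end{equation}

Fix $j\in[k]$. Put $L_j=k+1-t$ if $a_t=j$, and $L_j=0$ if no $a_t$ equals $j$.
Each of $F-j$ and $B$ has at least $R+k-1$ elements, so before any step each
still has at least $R$ unselected elements. By (a) and induction on the step, the
run on $f_j^{\setminus j}$ stays inside $F-j$. In the same way, the run on $f_j$
selects $a_1,a_2,\dots$, all in $F$, until it has selected $j$ or ends. After
selecting $j$, it selects only from $B$, by (b). Thus $\A(f_j)$ has exactly $L_j$
elements in $B+j$, while $\A(f_j^{\setminus j})$ never has any. Both outputs have
size $k$, so every coupling $(S,S')$ of them satisfies
$|S\bigtriangleup S'|=2|S\setminus S'|\ge2|S\cap(B+j)|$. Therefore
\[
\dem\bigl(\A(f_j),\A(f_j^{\setminus j})\bigr)\ge2\,\E[L_j].
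\]

The nonzero terms among $L_1,\dots,L_k$ are $X$ distinct positive integers. Using
$\E[X^2]\ge\E[X]^2$ and~\eqref{eq:X}, we get
\[
\sum_{j=1}^k\dem\bigl(\A(f_j),\A(f_j^{\setminus j})\bigr)
\ge2\,\E[1+2+\dots+X]=\E[X^2]+\E[X]\ge\alpha^2k^2+\alpha k.
\]
Some term of the sum is therefore at least $\alpha^2k+\alpha$.
\end{proof}

\begin{remark}
To make the curvature exactly $c$, replace $n/c$ in~\eqref{eq:f} by
$\max_{e\in[n]}\bigl(\deg_{G_j}(e)/c-1/e\bigr)$. Then
$\deg_{G_j}(e)\le c\,f_j(\{e\})$ for all $e$, with equality for some $e$, and no
ranking changes. Note also that the proof uses the approximation guarantee only
on modular functions, and does not need the ranks to be independent of each
other.
\end{remark}

\subsection{Tightness and an Extension}

The factor $\alpha^2$ cannot be improved in general. The following is proved in
Appendix~\ref{app:tight}.

\begin{theorem}\label{thm:tight}
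Let $0<\alpha\le1-1/\mathrm{e}$ and
$\beta=\ln\frac1{1-\alpha}=\alpha+O(\alpha^2)$. For every $k$, some independent
sequential $\alpha$-approximation algorithm has sensitivity at most $\beta^2k+6$
on every input.
\end{theorem}

Definition~\ref{def:alg} leaves out the stochastic greedy
algorithm~\cite{MBKVK15}, which adds the best element of a uniform sample of size
$(n/k)\log(1/\varepsilon)$. Its rank distributions depend on $n$. The
functions~\eqref{eq:f} handle such algorithms too, as we show in
Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Let $\A$ be an $\alpha$-approximation algorithm as in Definition~\ref{def:alg},
except that its distributions may depend on the size of the ground set and may
use all available ranks. For every $c\in(0,1]$ and $n\ge k+4k^2(k+1)/\alpha$,
there is a monotone submodular function on $[n]$ of curvature at most $c$ on
which $\A$ has sensitivity at least $\alpha^2k$.
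\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The proof shows why small curvature does not help an algorithm that sees only
ranks: submodularity and small curvature can both be supplied by a function of
$|S|$, which the algorithm cannot detect. For $c<1$, some restriction on the
algorithm is necessary. Returning the $k$ best singletons, with ties broken by a
fixed order, has sensitivity at most $2$ and approximation factor at least $1-c$.
Our argument does not address the question, raised in~\cite{MY20}, of whether
some algorithm achieves a constant factor and sensitivity $o(k)$ on all monotone
submodular functions.

\appendix

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\begin{proof}
Let $m=\lceil\beta k\rceil$. Since $\beta\le1$, we have $m\le k$. Draw $r_t$
uniformly from $[q_t]$, where $q_t=k$ in the last $m$ steps and $q_t=k(k+1)$ in
the earlier steps. Break ties by a fixed order of the elements.

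The approximation bound is the usual analysis of randomized
greedy~\cite{BFNS14}. Let $O$ be an optimal set. In each of the last $m$ steps,
given the current set $S$, the expected gain is at least
\[
\frac1k\sum_{e\in O\setminus S}f(e\mid S)\ge\frac{f(O)-f(S)}{k}.
\]
The expected final gap to $f(O)$ is therefore at most
$(1-1/k)^mf(O)\le\exp(-\beta)f(O)=(1-\alpha)f(O)$.

Now compare the runs on $f$ and $f^{\setminus e}$. If they agree before step $t$,
their sets of $q_t$ best candidates share at least $q_t-1$ elements. We can then
couple their choices so that they differ with probability at most $1/q_t$. If the
first disagreement is at step $t$, the outputs have symmetric difference at most
$2(k+1-t)$. Hence
\[
\dem\bigl(\A(f),\A(f^{\setminus e})\bigr)
\le\sum_{t=1}^k\frac{2(k+1-t)}{q_t}
\le1+\frac{m(m+1)}{k}
\le1+\beta^2k+3\beta+\frac2k
\le\beta^2k+6. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

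\begin{proof}
Draw the ranks for ground set $[n]$, and define $a_1,\dots,a_k$ and $X$ as in the
proof of Theorem~\ref{thm:main}. Inequality~\eqref{eq:X} still holds, since its
proof used no bound on the ranks. For $j\in[k]$, let
$Y_j=|\{a_t,\dots,a_k\}\cap[k]|$ if $a_t=j$, and let $Y_j=0$ if no $a_t$ equals
$j$. The nonzero $Y_j$ are $1,\dots,X$ in some order, so we can fix $j$ with
$2\,\E[Y_j]\ge\alpha^2k+\alpha$.

Let $B$ be a uniformly random $2k$-element subset of $[n]\setminus[k]$,
independent of the ranks, and define $f_j$ by~\eqref{eq:f} with this $B$.
Monotonicity, submodularity, the curvature bound, (a) and (b) hold as in
Section~\ref{subsec:functions}. Put $\delta=2k^2/(n-k)$. Any fixed set of size
$k$ contains at most $\delta$ elements of $B$ in expectation.

With probability at least $1-\delta$, no $a_t$ lies in $B$. In that case, by (a),
the run on $f_j$ selects $a_1,a_2,\dots$ until it has selected $j$ or ends. At
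each later step $t$ with $a_t\le k$, we have $r_t\le a_t\le k$, and more than $k$
elements of $B$ remain. By (b), that step selects from $B$. Since $Y_j\le k$,
\[
\E\,|\A(f_j)\cap(B+j)|\ge\E[Y_j]-k\delta.
\]
The function $f_j^{\setminus j}$ does not depend on $B$, because removing $j$
from $G_j$ leaves a complete graph. Thus
$\E\,|\A(f_j^{\setminus j})\cap(B+j)|\le\delta$.

Sets $S,S'$ of equal size satisfy
$|S\bigtriangleup S'|\ge2|S\cap(B+j)|-2|S'\cap(B+j)|$. Apply this to an optimal
coupling for each fixed $B$, and then average over $B$. We obtain
\[
\E_B\Bigl[\dem\bigl(\A(f_j),\A(f_j^{\setminus j})\bigr)\Bigr]
\ge\alpha^2k+\alpha-2(k+1)\delta\ge\alpha^2k,
\]
where the last step uses the assumption on $n$. Some choice of $B$ attains this
bound.
\end{proof}

\end{document}
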